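# A Near-Tight Lower Bound on the Edit Sensitivity of Informative First-Token Sink Heads in Causal Transformers with Relative Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lin (2026) argue that massive activations stop an attention sink from causing over-mixing. When the first of $T$ tokens receives attention $\alpha$, the leading term of their Jacobian bound is $\alpha\sqrt T/\|h_1\|$. We show that this damping does not extend from derivatives to token edits in causal Transformers without absolute position embeddings.

Consider a head of query–key norm at most $\beta$ that gives attention at least $\alpha$ to the first token, even after a few early tokens are deleted. Suppose that at $\Theta(T)$ positions it delivers, with constant margin, a label that the querying state cannot predict. For fixed dimension and $T\gg\alpha^{-1}\log 2\beta$, one edit then moves the head's inputs or outputs at the unedited tokens by $\Omega(\alpha\sqrt T/(\beta\sqrt{\log 2\beta}))$. This holds at every depth and for every size of massive activation. For $\alpha\le0.9$ and $30\log T\le\beta\le\alpha\sqrt T$, a two-block model matches the bound up to $O(\sqrt{\log\beta})$. In contrast, a KV bias or a second-token sink can have sensitivity $O(1)$.

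## 1. Introduction

Language models often direct much of their attention to the first token (Xiao et al., 2023), and that token often has a very large hidden state (Sun et al., 2024). Barbero et al. (2025) interpret the sink as a defense against over-mixing, which they probe by changing one token of a prompt. Wang and Lin (2026) add that the sink itself contributes a term of order $\alpha\sqrt T$ to the Jacobian, and that RMSNorm divides this term by $\|h_1\|$. A large enough activation therefore seems to make the sink harmless.

Their bound concerns an infinitesimal perturbation of one layer. We ask whether it can be strengthened to cover the change of a token.

The obstacle is that a first-token sink can be copied. Without absolute positions, an immediate repetition of the first token has exactly the same hidden states (Gu et al., 2024). Under the causal mask, the original cannot react. If the sink has value zero and half of the attention, one copy multiplies the head's output by $2/3$, all else being equal.

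This alone proves no lower bound, because earlier layers can notice the copy and compensate. They might shift every query slightly, or turn a few tokens into new sinks that restore the lost output. We determine how cheaply any such compensation can be done.

We make three contributions.

- **One head.** Under the assumptions in the abstract, the edit sensitivity is at least of order $\alpha\sqrt T/\beta$, up to $\sqrt{\log 2\beta}$. The feed-forward networks and the weights of the other heads are arbitrary (Theorem 4.1).
- **A whole model.** Take fixed depth, and polylogarithmic dimension and Lipschitz constants. If every non-local head has a first-token sink of constant strength, then recalling $N$ locally unpredictable labels with constant margin forces sensitivity $\sqrt N/\operatorname{polylog}T$ in the residual stream (Theorem 4.2).
- **Tightness.** For $\beta\ge30\log T$, we construct an informative sink head with sensitivity $O(1+\alpha\sqrt T/\beta)$ to every edit that keeps the first token (Theorem 4.3).

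## 2. Related Works

**Attention sinks.** Gu et al. (2024) proved that an initial run of equal tokens has equal states under relative encodings. Lemma A.1 is their observation. Yona et al. (2025) connected sinks to failures on repeated tokens, and Peng et al. (2026) measured the loss when the first token is repeated. Ran-Milo (2026) proved that certain tasks require a sink. We study what a sink costs once it is present.

**Massive activations.** The closest works are Wang and Lin (2026) and Chen et al. (2026). The latter bound the gradient accumulated at a sink and show that RMSNorm attenuates it in proportion to activation size. Both concern derivatives at a given input, so our results do not contradict them.

**Lower bounds.** Castin et al. (2024) showed that the Lipschitz constant of one attention layer can grow like $\sqrt T$, using specially chosen layer inputs. In our setting the model chooses the layer's inputs and may choose them to reduce sensitivity. We know of no earlier lower bound for sinks that allows this. Our last step, that a short cache cannot supply many unpredictable labels, is a standard counting argument in the spirit of Haris and Onak (2025). The new step is that low sensitivity produces a short cache.

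## 3. Preliminaries

**Transformer blocks.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$. The embedding $h_i^0$ depends only on the token $x_i$. For $1\le\ell\le L$,

$$z_i^\ell=\mathrm{LN}_\ell(h_i^{\ell-1}),\qquad h_i^{\ell-1/2}=h_i^{\ell-1}+W_O^\ell\,\mathrm{Concat}(o_i^{\ell,1},\dots,o_i^{\ell,H}),\qquad h_i^\ell=\Phi_\ell(h_i^{\ell-1/2}).$$

Here $\mathrm{LN}_\ell$ is any map into $\mathbb B$, such as rescaled RMSNorm or DyT. The map $\Phi_\ell$ is arbitrary and includes the feed-forward network and its skip connection.

**Attention heads.** Dropping superscripts, a head computes

$$o_i=\frac{\sum_{j\le i}w_{i-j}(z_i,z_j)\,v(z_j)}{\sum_{j\le i}w_{i-j}(z_i,z_j)},\qquad w_t(q,z)=\exp(q^\top B_tz+b_t).$$

It has *query–key norm at most* $\beta\ge1$ if every $\|B_t\|\le\beta$. The biases $b_t$ are arbitrary and may equal $-\infty$ for $t>0$. The value map $v$ is 1-Lipschitz with $\|v\|\le1$, its scale being absorbed into $W_O$. This covers no positional encoding, RoPE, ALiBi, learned relative biases, sliding windows and gated values.

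**Edits.** Inputs use a finite vocabulary, have length at most $T$, and start with a fixed token $a$. An *edit* substitutes, inserts or deletes one token after the first. For a tokenwise quantity $f$, let $\mathrm{Sens}(f)$ be the largest $\ell_2$ change in $f$, taken over the tokens that follow an edit. The edited token is not counted.

Our lower bounds need only edits near the start. Given $X=(a,x_2,\dots,x_T)$ and $r\ge2$, consider the inputs $(a,p,x_{r+1},\dots,x_T)$, where $p$ is a word of length at most $r-1$. Number their positions so that the last is $T$, and put

$$\Delta_f(Y,Y')=\Big(\sum_{i>r}\|f_i(Y)-f_i(Y')\|^2\Big)^{1/2}.$$

Let $\Lambda_X(f)\le\mathrm{Sens}(f)$ be the maximum of $\Delta_f$ over single edits of $p$. Any two such inputs are at most $r-1$ edits apart, so

$$\Delta_f(Y,Y')\le(r-1)\Lambda_X(f).\tag{1}$$

We use

$$X^u=(a,x_{u+1},\dots,x_T)\quad(1\le u\le r),\qquad X^*=(\underbrace{a,\dots,a}_{r},x_{r+1},\dots,x_T).$$

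Thus $X^1=X$, and the first token of $X^u$ has position $u$.

**Informative outputs.** Let $X$ be random, and fix a set $I$ of $N$ positions greater than $r$. Each $i\in I$ has a label $y_i$ and side information $c_i$, both functions of $X$.

For $\delta\in(0,1)$, the labels are *$\delta$-unpredictable from $(c_i)$* if $I$ has a fixed ordering with the following property. Conditionally on $c_i$ and all preceding pairs $(c_j,y_j)$, no value of $y_i$ has probability above $1-\delta$. For example, in a string of independent fair signs, the previous sign is $\frac12$-unpredictable from the current one, ordering from right to left.

A fixed function $g$ *reads $y$ from $o$ with margin $\eta$* if $g(o')=y$ whenever $\|o'-o\|\le\eta$. Throughout, $0<\alpha<1$ and $0<\eta\le1$.

## 4. Theoretical Analysis

### 4.1. Main Results

**Theorem 4.1.** *Fix a head of query–key norm at most $\beta$ in any layer, and integers $R>1/\alpha$ and $r\ge2(R-1)$. Put*

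$$\gamma=1-\frac1{R\alpha},\qquad \rho=\frac{\gamma\eta}{30\beta},\qquad Q=d\log\frac3\rho+\log\frac T{\delta N}.$$

*Suppose that $\delta N\ge32rQ$ and that the labels are $\delta$-unpredictable from vectors $c_i\in\mathbb B$. Let $\mathcal E$ be the event that, for every $i\in I$:*

1. *in each of $X^1,\dots,X^r$, position $i$ gives attention at least $\alpha$ to the first token;*
2. *on $X$, we have $\|z_i-c_i\|\le\rho$, and $g$ reads $y_i$ from $o_i$ with margin $\eta$.*

*Then, with probability at least $\Pr(\mathcal E)-e^{-\delta N/4}$, some $u$ satisfies*

$$\Delta_{(z,o)}(X^u,X^*)\ \ge\ \frac{\gamma\eta}{240\,\beta}\sqrt{\frac{\delta N}{Q}}.\tag{2}$$

*If $B_t$ is constant and $b_t$ is non-increasing, condition 1 is needed only on $X$, and one can take $u=1$.*

Choose $R=\lceil2/\alpha\rceil$ and $r=2(R-1)$. Then $\gamma\ge\frac12$ and $r<4/\alpha$, so (1) and (2) give

$$\Lambda_X(z,o)\ \ge\ \frac{\alpha\eta}{1920\,\beta}\sqrt{\frac{\delta N}{Q}}.\tag{3}$$

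**Meaning of the theorem.** Appendix A contains the proofs and discusses the assumptions.

- The sink norm $\|h_1\|$ does not appear. For $N=\Theta(T)$, inequality (3) has the shape of the Wang–Lin term, with $\beta$ in place of $\|h_1\|$.
- If $\alpha>\frac12$, we may take $R=r=2$. The harmful edit then simply doubles the first token, by substitution or insertion.
- The bound passes to the residual stream. Suppose $\mathrm{LN}_\ell$ is $K$-Lipschitz and $\|W_O^\ell x\|\ge\sigma\|x\|$ for all $x$, with $\sigma>0$. The block equations give $\Delta_{(z,o)}\le(K+2/\sigma)\max(\Delta_{h^{\ell-1}},\Delta_{h^{\ell-1/2}})$.
- When $u=1$, the bound also limits uniform Jacobian estimates. Suppose the model is $C^1$ and embeddings lie in $\mathbb B$. Somewhere between the embeddings of $X$ and $X^*$, the Jacobian of $(z_i,o_i)_{i>r}$ has norm at least the right side of (2) divided by $2\sqrt{r-1}$.

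The next theorem replaces the assumption about one head's information by an assumption about the model's answers. Call a head *local* if $b_t=-\infty$ for $t>s$, where $s$ is a fixed window size.

**Theorem 4.2.** *Suppose all heads have query–key norm at most $\beta$, and $\sqrt H\|W_O^\ell\|\le K$ for all $\ell$, where $K\ge1$. Put*

$$\rho=\frac\eta{6\beta K},\qquad \xi=\frac{\rho}{(6\beta K^3)^L},\qquad r=\Big\lceil\frac6{\alpha\xi}\Big\rceil,\qquad Q'=dL\log\frac{3T}\xi .$$

*Suppose that $\delta N\ge8rQ'$ and that the labels are $\delta$-unpredictable from the windows $c_i=(x_j)_{i-Ls\le j\le i}$. Let $\mathcal E$ be the event that:*

1. *in each $X^u$, every non-local head gives attention at least $\alpha$ to the first token from every position $i>r$;*
2. *on $X$, $g$ reads $y_i$ from $h_i^L$ with margin $\eta$ for every $i\in I$;*
3. *for all $\ell$ and $i>r$, the maps $\mathrm{LN}_\ell$ and $\Phi_\ell$ are $K$-Lipschitz on the balls of radius $1/K$ around their inputs at position $i$ of $X$.*

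*Then, with probability at least $\Pr(\mathcal E)-e^{-\delta N/2}$,*

$$\max_{\ell\in\{1/2,1,\dots,L\}}\Lambda_X(h^\ell)\ \ge\ \frac\rho4\sqrt{\frac{\delta N}{Lr^3Q'}}.$$

For fixed $L$ and polylogarithmic $d,\beta,K,1/\alpha,1/\eta,1/\delta$, this is $\sqrt N/\operatorname{polylog}T$. Copying a random string of length $n$ is one task that supplies such labels, with $N=n-Ls-O(1)$. Condition 3 does not involve the first token, so the network that creates its massive activation may be arbitrarily steep there.

### 4.2. A Matching Construction

**Theorem 4.3.** *Let $T\ge4$, $1/T\le\alpha\le1-1/T$, $\beta\ge30\log T$ and $M\ge1$. There is a two-block Transformer on the vocabulary $\{a,+1,-1\}$ with the following properties. It uses RMSNorm, $d=7$, one head per block, relative biases, query–key norm at most $\beta$, and a ReLU feed-forward network of width $O(T^2)$.*

1. *Suppose $a$ is followed by signs. The first token enters the second block with norm $M$. From the fourth token onward, the second head gives attention at least $\alpha/(1+1/T)$ to the first token and at least $(1-\alpha)/(2+2/T)$ to the second. The previous sign can be read from its output with margin $(1-\alpha)/8$.*
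2. *Every residual state, and the pair $(z,o)$ of each head, satisfies $\mathrm{Sens}\le C(1+\alpha\sqrt T/\beta)$ for an absolute constant $C$.*

**Corollary 4.4.** *Let $T$ be large, $\alpha\le0.9$ and $30\log T\le\beta\le\alpha\sqrt T$. Consider all heads that satisfy Theorem 4.1 with sink level $\alpha/2$, $R=\lceil4/\alpha\rceil$, $r=2(R-1)$, $d=7$, $\eta=1/80$, $\delta=\frac12$, $N\ge T/2$ and $\Pr(\mathcal E)=1$. For absolute constants $c,C>0$,*

$$\frac{c\,\alpha\sqrt T}{\beta\sqrt{\log\beta}}\ \le\ \inf\mathrm{Sens}(z,o)\ \le\ \frac{C\alpha\sqrt T}\beta .$$

For $\beta=\Theta(\log T)$, the gap is $O(\sqrt{\log\log T})$.

The normalized states of the construction do not depend on $M$. As $M\to\infty$, the Jacobian $\partial H^{3/2}/\partial h_1^1$ studied by Wang and Lin has norm tending to 1, while $\mathrm{Sens}(z,o)$ stays the same.

### 4.3. Consequences for Existing Remedies

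**DyT and value gating.** Wang and Lin explain both as substitutes for massive activations. Both are tokenwise maps, so the lower bounds apply to them.

**KV biases.** A KV bias cannot be copied by an edit, and it escapes the bounds. Consider one block with RMSNorm, $W_O=I$ and $\Phi=\mathrm{id}$. Embed $a$ as $e_1$ and $\pm1$ as $(e_3\pm e_4)/\sqrt2$. Take $v(z)=\langle z,e_4\rangle e_5$ and $b_1=2\log T$, with all other biases zero.

- With $B_t=2\sqrt2\log T\,e_3e_1^\top$, the head reads the previous sign with constant margin and gives attention at least $1/3$ to the first token. For large $T$, both lower bounds apply.
- Instead take $B_t=0$, and add a KV bias of value zero and logit $2\log T$ for sign queries. A sign token then outputs $\frac12v(z_{i-1})+O(1/T)$, and a later $a$ outputs $v(z_{i-1})+O(1/T)$. An edit changes one following output by $O(1)$ and the rest by $O(1/T)$, so $\mathrm{Sens}=O(1)$.

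**Second-token sinks.** Set $\alpha=1/T$ in Theorem 4.3. The second token receives about half of the attention, the head remains informative, and the sensitivity is $O(1)$. So "first token" cannot be replaced by "second token" in Theorem 4.1. This sink is the first token that differs from $a$, and no input contains two of those.

## 5. Conclusion

For informative first-token sink heads in causal models with relative positions, the least possible edit sensitivity is governed by the query–key norm. Massive activations do not lower it.

The results are asymptotic, and their constants are too small to predict effects in current models. They concern hidden states, so a later layer could still keep the final prediction stable. We leave open whether the factor $\sqrt{\log\beta}$ can be removed, and whether the matching construction is possible with RoPE and narrow feed-forward networks.

## A. Proofs

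### A.1. Preliminaries

**Lemma A.1** (Gu et al., 2024). *In every layer, the first token of each $X^u$ and the first $r$ tokens of $X^*$ have the state of the one-token input $(a)$.*

*Proof.* Induct on layers. Each of these tokens attends only to copies of one state, and an average of equal values is that value. ∎

We write $z^\circ$ for this normalized state in the layer under discussion. It is deterministic.

**Lemma A.2.** *If the logits of a head move by at most $\tau$, and its values move by at most $\xi$ within the unit ball, then its output moves by at most $\tau+\xi$.*

*Proof.* Interpolate the logits linearly, with increment $\lambda_j$ at key $j$. The derivative of the attention vector has $\ell_1$ norm $\mathbb E|\lambda-\mathbb E\lambda|\le(\mathbb E\lambda^2)^{1/2}\le\tau$, where expectations use the current attention weights. Changing the values adds at most $\xi$. ∎

A *guesser* is a fixed rule that, given $i$ and $c_i$, either abstains or proposes a label.

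**Lemma A.3.** *For $\delta$-unpredictable labels, a guesser makes at least $A$ guesses, all correct, with probability at most $e^{-\delta A}$.*

*Proof.* Process $I$ in the given order, starting from the value 1. Multiply by $1/(1-\delta)$ after a correct guess and by 0 after a wrong one. This is a nonnegative supermartingale, so Markov's inequality bounds the probability by $(1-\delta)^A$. ∎

We also use two standard counts. For $\rho\le1$, the ball $\mathbb B$ contains a $\rho$-net of size at most $(3/\rho)^d$. For real $1\le m\le T$, at most $(eT/m)^m$ subsets of $[T]$ have size at most $m$.

### A.2. Discussion of the Assumptions

Some assumption of informativeness is necessary, since a head with $v=0$ has a perfectly stable output. In Theorem 4.1 one may take $c_i=z_i$. Allowing an approximation covers states that contain a faint trace of the label.

The deleted texts $X^u$ handle encodings such as RoPE, where a copy of the sink key could receive much less weight at a neighboring position. Nothing is assumed about the model's behavior on $X^*$.

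Finally, $a$ must be allowed to occur again. A tokenizer that strictly reserves its first token excludes our edits.

### A.3. Proof of Theorem 4.1

Let $m=\delta N/(32Q)\ge r$. The right side of (2) equals $\rho\sqrt{m/2}$. Suppose that $\mathcal E$ holds and that (2) fails for every $u$. We show that a guesser from a small fixed family succeeds.

**Step 1: choosing a comparison text.** Put $\kappa_{u,i}=w_{i-u}(c_i,z^\circ)$. Say that $u$ *suits* $i$ if

$$R\,\kappa_{u,i}\le\sum_{u'=1}^r\kappa_{u',i}.$$

For each $i$, at most $R-1\le r/2$ values of $u$ fail. Hence some $u$ suits at least $N/2$ positions of $I$. Fix it.

If $B_t$ is constant and $b_t$ is non-increasing, then $\kappa_{1,i}$ is the smallest of the $r\ge R$ terms, so $u=1$ suits every $i$. The rest of the proof uses only $X$, $X^u$ and $X^*$, which gives the theorem's last sentence.

**Step 2: rounding the exceptional states.** Let $S$ contain the positions $j>r$ where $(z_j,o_j)$ on $X$ or on $X^u$ differs by more than $\rho$ from its value on $X^*$. Since (2) fails, $|S|\le m$. Write $z_j,o_j$ for quantities on $X^u$ and $z_j^*,o_j^*$ for those on $X^*$.

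Call $j$ *stored* if $j\le r$ or $j\in S$. Define $\zeta_j^*$ for $j\ge1$ and $\zeta_j$ for $j\ge u$ as follows. At stored positions, round $z_j^*$ and $z_j$ to a fixed $\rho$-net. Elsewhere, set $\zeta_j^*=\zeta_j=z_j^*$. In all cases,

$$\|\zeta_j^*-z_j^*\|\le\rho,\qquad\|\zeta_j-z_j\|\le\rho.$$

Fix $i\in I\setminus S$ suited by $u$. Then $\|c_i-z_i^*\|\le2\rho$ and $\|c_i-z_i\|\le3\rho$.

Run the head at position $i$ with query $c_i$. Let $D^*,p^*$ be its denominator and output on the states $\zeta^*$, and let $D,p$ be those on $\zeta$. Each logit is within $\tau=4\beta\rho$ of the corresponding true logit. By Lemma A.2 and $i\notin S$,

$$\|p-o_i\|\le5\beta\rho,\qquad\|p^*-o_i^*\|\le5\beta\rho,\qquad\|p^*-p\|\le11\beta\rho.\tag{4}$$

**Step 3: the denominators differ.** Condition 1, suitability and Lemma A.1 give

$$D\le\frac{e^\tau}\alpha w_{i-u}(z_i,z^\circ)\le\frac{e^{2\tau}}\alpha\kappa_{u,i}\le\frac{e^{2\tau}}{R\alpha}\sum_{u'}\kappa_{u',i}\le e^{3\tau}(1-\gamma)D^*.$$

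We have $3\tau=2\gamma\eta/5\le\gamma/2$ and $e^{\gamma/2}(1-\gamma)\le(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. Therefore

$$D^*-D\ge\gamma D^*/2.\tag{5}$$

**Step 4: subtracting the two runs.** Define

$$\tilde o_i=\frac{D^*p^*-Dp}{D^*-D}=p+\frac{D^*}{D^*-D}(p^*-p).$$

By (4), (5) and $\|o_i-o_i(X)\|\le2\rho$,

$$\|\tilde o_i-o_i(X)\|\le\frac{22\beta\rho}\gamma+5\beta\rho+2\rho\le\frac{29\beta\rho}\gamma<\eta.$$

Thus $g(\tilde o_i)=y_i$.

Every unstored position cancels from both $D^*p^*-Dp$ and $D^*-D$. So $\tilde o_i$ depends only on $i$, $c_i$ and the *description* consisting of $u$, $S$ and the rounded states.

Each description defines a guesser. It proposes $g(\tilde o_i)$ when $i\notin S$, $u$ suits $i$ and $D^*-D>0$, and otherwise abstains. The description constructed above yields at least $N/2-m$ guesses, all correct.

**Step 5: counting.** There are at most $r(eT/m)^m(3/\rho)^{2d(r+m)}$ descriptions. Since $r\le m$ and $Q\ge\log90$, the logarithm of this number is at most

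$$m\Big(2+\log\frac Tm+4d\log\frac3\rho\Big)\le m\,(2+\log32+\log Q+4Q)\le6Qm=\frac{3\delta N}{16}.$$

Also $m\le N/128$. By Lemma A.3 and a union bound, the probability that $\mathcal E$ holds while (2) fails is at most

$$\exp\Big(\frac{3\delta N}{16}-\frac{\delta N}2+\frac{\delta N}{128}\Big)\le e^{-\delta N/4}.\qquad∎$$

### A.4. Proof of Theorem 4.2

Let $m=\delta N/(8Q')\ge r$, and let $\Lambda$ be the maximum in the theorem. Suppose that $\mathcal E$ holds and the conclusion fails, so that $2Lr^3\Lambda^2/\rho^2<m$.

Let $S$ contain the positions $j>r$ where some residual state on one of $X^2,\dots,X^r,X^*$ differs by more than $\rho$ from its value on $X$. There are $r$ inputs and $2L$ states to compare, so (1) gives $|S|\le m$.

Call $j$ *good* if $j>r$ and $j\notin S$. By condition 3, the normalized states of a good position on $X^u$ and $X^*$ differ by at most $2K\rho$.

**Step 1: good keys can be discarded on $X^*$.** Fix a non-local head and a good query $i$, with denominator $D^*$ on $X^*$. By Lemma A.1, some $u\le r$ has $w_{i-u}(z_i^*,z^\circ)\le D^*/r$. Comparing with $X^u$ and using condition 1,

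$$\sum_{\text{good }j\le i}w_{i-j}(z_i^*,z_j^*)\le\frac{e^{4\beta K\rho}}\alpha w_{i-u}(z_i(X^u),z^\circ)\le\frac{e^{6\beta K\rho}}{r\alpha}D^*\le\frac\xi2D^*.$$

Discarding all good keys and renormalizing therefore changes the output by at most $\xi$.

**Step 2: simulation.** The description consists of $S$ and the states $z_j^\ell(X^*)$, rounded to a $\xi$-net, for all layers and all positions that are not good.

Starting from the embeddings, run the model at the good positions. Non-local heads use only the described keys and values. Local heads use both the described and the simulated ones.

Let $\varepsilon_\ell$ be $\xi$ plus the largest error in $h^\ell$ at a good position, relative to $X^*$. We prove by induction that $\varepsilon_\ell\le(6\beta K^3)^\ell\xi$, starting from $\varepsilon_0=\xi$. In layer $\ell$:

- normalized states have error at most $K\varepsilon_{\ell-1}$;
- by Lemma A.2 and Step 1, head outputs have error at most $3\beta K\varepsilon_{\ell-1}+\xi\le4\beta K\varepsilon_{\ell-1}$;
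- $h^{\ell-1/2}$ has error at most $5\beta K^2\varepsilon_{\ell-1}$;
- $h^\ell$ has error at most $5\beta K^3\varepsilon_{\ell-1}$, so $\varepsilon_\ell\le6\beta K^3\varepsilon_{\ell-1}$.

Each use of condition 3 is valid. By the induction hypothesis, the simulated argument is within $\rho$ of its value on $X^*$, and hence within $2\rho\le1/K$ of its value on $X$.

The simulated final state is within $2\rho\le\eta$ of $h_i^L(X)$. It depends only on the description and the window $c_i$. Applying $g$ at the good positions of $I$ therefore defines a guesser that makes at least $N-m\ge7N/8$ guesses, all correct. For any description, the guesser abstains wherever the simulation is undefined.

**Step 3: counting.** There are at most $(eT/m)^m(3/\xi)^{2dLm}\le e^{2mQ'}=e^{\delta N/4}$ descriptions. Lemma A.3 bounds the failure probability by $e^{\delta N/4-7\delta N/8}\le e^{-\delta N/2}$. ∎

### A.5. Proof of Theorem 4.3

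Here positions are counted from the left. Use $\mathrm{LN}(h)=h/\|h\|$ and $W_O=I$. Embed $a$ as $e_1$ and $\pm1$ as $\pm e_4$. Put $\nu=(1-\alpha)/2$, and let $k\ge1$ count the copies of $a$ up to position $i$.

**First block.** Take $B_t=0$, $b_0=\log\sqrt2$, all other biases zero, and $v(z)=\langle z,e_1\rangle e_7/T$. A sign token receives the output

$$\frac{k}{T(i-1+\sqrt2)}\,e_7.$$

This determines $(k,i)$, because $\sqrt2$ is irrational.

Over all inputs there are $O(T^2)$ possible states $h^{1/2}$, and each is determined by its normalization. A one-hidden-layer ReLU network with biases and width $O(n)$ can interpolate any values on $n$ distinct points: project them injectively to a line and interpolate piecewise linearly. We can therefore arrange that

$$h_i^1=\begin{cases}Me_1&\text{if }x_i=a,\\ e_2&\text{if }x_i\text{ is the first sign, that is, }k=i-1,\\ \frac12e_3+\frac12x_ie_4+\theta_ke_5+\sqrt{\frac12-\theta_k^2}\;e_6&\text{otherwise,}\end{cases}$$

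where

$$\theta_k=-\frac2\beta\log\frac{\nu+k\alpha}{\nu+\alpha},\qquad|\theta_k|\le\frac{2\log T}\beta\le\frac1{15}.$$

Call tokens of the third type *ordinary*. Their states are unit vectors.

**Second block.** Put $\lambda=2\log T$. Take $b_1=\lambda$, all other biases zero, $v(z)=\langle z,e_4\rangle e_7$, a zero feed-forward network, and

$$B_t=\frac\beta2\,e_5(e_1+e_2)^\top+2e_3\Big(\big(\lambda+\log\tfrac\alpha\nu\big)e_1+\lambda e_2\Big)^\top.$$

Since $0\le\lambda+\log(\alpha/\nu)\le3.5\log T$, we have $\|B_t\|\le\beta/\sqrt2+8.1\log T\le\beta$.

Consider an ordinary query whose previous token is also ordinary. Write $\phi=(\nu+\alpha)/(\nu+k\alpha)$. In units of $T^2/\nu$, the weights are:

| Key | Weight | Value |
|---|---|---|
| each copy of $a$ | $\alpha\phi$ | $0$ |
| the first sign | $\nu\phi$ | $0$ |
| the previous token | $\nu$ | $x_{i-1}e_7/2$ |
| all others together | at most $\nu/T$ | norm at most $1/2$ |

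The first three rows have total weight $(k\alpha+\nu)\phi+\nu=1$, whatever $k$ is. Taking $k=1$ gives the attention bounds in part 1. The margin follows from

$$x_{i-1}\langle o_i,e_7\rangle\ge\frac\nu2\cdot\frac{1-1/T}{1+1/T}>\frac\nu4.$$

**Sensitivity.** If the previous token of an ordinary query is not ordinary, its value is zero. The zero-valued keys then have total weight at least $\nu+\alpha\ge\frac12$. So every ordinary query satisfies $o_i=\nu\,v(z_{i-1})+O(1/T)$. Every other query with $i\ge2$ has $z_i^\top B_t=0$, and hence $o_i=v(z_{i-1})+O(1/T)$.

Now make one edit and consider the tokens after it. At most two change type, namely the first signs of the two inputs. Copies of $a$ keep the state $Me_1$. For the remaining ordinary tokens, $k$ changes by at most 1, and

$$|\theta_{k+1}-\theta_k|\le\frac2\beta\cdot\frac\alpha{\nu+\alpha}\le\frac{4\alpha}\beta.$$

Thus $h^1$ and its normalization move by $O(1+\alpha\sqrt T/\beta)$ in $\ell_2$.

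The query's type and the previous token's value change at only $O(1)$ positions, so the second head's outputs move by $O(1)$. The first head's inputs do not move, and each of its outputs has norm at most $1/T$. Adding these changes proves part 2. ∎

### A.6. Proof of Corollary 4.4

With the stated parameters, $Q=O(\log\beta)$ and $r<8/\alpha\le8\sqrt T/\beta$. Hence $\delta N\ge32rQ$ for large $T$, and (3) gives the lower bound.

For the upper bound, run the model of Theorem 4.3 on $a$ followed by independent fair signs. Take $I=\{r+3,\dots,T\}$, $c_i=z_i$ and $y_i=x_{i-1}$.

Each $c_i$ depends only on $x_i$, so the labels are $\frac12$-unpredictable from right to left. In every $X^u$, each position of $I$ is the fourth token or later. Part 1 therefore gives sink level at least $\alpha/2$ and margin at least $1/80$, with probability one. Part 2 and $\alpha\sqrt T/\beta\ge1$ complete the proof. ∎
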